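# What If the Gateway Remembers? The Sharp Exponential Budget for Auditing Routing Dilution with a Reused Finite-Alphabet Probe

Claude

*Autonomous unpublished manuscript*

## Abstract

Query budgets for auditing routing dilution in LLM gateways, such as the $\epsilon^{-1}$ and $\epsilon^{-2}$ laws of IRIS, assume that the diluent is a fixed distribution. A reused probe lets the gateway build its diluent from responses it has already bought. We determine the budget in that setting. The probe has a fixed number $k$ of possible responses, the auditor knows the reference law $P$, the gateway does not, and the gateway skips an $\epsilon$ fraction of model calls throughout the stream. With power averaged over any prior density for $P$, the minimax power of a level-$\alpha$ audit with $m$ queries is
$$\Phi\Big((1-\sqrt{1-\epsilon})\sqrt{(k-1)\log m}-\sqrt{1-\epsilon}\;z_{1-\alpha}\Big)+o(1)$$
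as $m\to\infty$, uniformly for $\alpha\le\frac12$ and $\epsilon$ bounded away from $1$. As $\epsilon\to0$, power $1-\delta$ therefore costs $\exp\{(4+o(1))(z_{1-\alpha}+z_{1-\delta})^2/((k-1)\epsilon^2)\}$ queries. The lower bound comes from a gateway that routes by independent coins and forwards responses unchanged. One explicit audit matches it against all gateways. A cruder finite-sample bound covers probes of any size when the audit reads only thresholded scores: with one threshold, $\epsilon=0.3$ and $\alpha=\delta=0.05$, more than $3\times10^8$ queries are necessary.

## 1 Introduction

A gateway that sells access to a language model saves money on every request it answers without calling that model. Zhang, Zhang and Qin (2026) call this *dilution* when it affects a fraction $\epsilon$ of requests. Their audit, IRIS, repeatedly sends a short random-generation prompt and counts atypical responses. They model the responses as independent draws from $(1-\epsilon)P+\epsilon R$. They show that order $\epsilon^{-1}$ queries suffice when $R$ has a separating tail, and that order $\epsilon^{-2}$ are needed for light-tailed pairs.

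These laws hold for a fixed diluent $R$. But the probe is reusable, so each forwarded query hands the gateway a sample of the law it has to imitate. This raises three questions: (i) does any finite budget work against a gateway that uses those samples; (ii) what is that gateway's best strategy; and (iii) how far can a better audit reduce the cost?

We answer all three for a probe with a fixed finite response set. A finite budget exists, but the $\epsilon^{-2}$ formula now gives its *logarithm*.

**Contributions.**

- **The minimax power.** We determine it up to $o(1)$, for an auditor who knows $P$ and a gateway that does not (Thm. 1). This gives the budget with its sharp constant, both for small $\epsilon$ and for small $\alpha$ (Cor. 1).
- **A least detectable gateway.** It recycles the randomness of its own routing coins into the responses it fabricates. It skips a fraction $\epsilon$ of calls, yet its output looks like dilution at rate $1-\sqrt{1-\epsilon}\approx\epsilon/2$.
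- **A matching audit.** It uses the response stream as a running estimator of $P$ and checks whether that estimator is as accurate as the billed number of calls would allow.
- **A finite-sample limit for tell counts.** Plain replay forces a budget exponential in $\epsilon^{-2}$ on any audit that reads a fixed finite summary of each response, including the dilution branch of IRIS (Prop. 1).

## 2 Related Work

**Auditing the served model.** Black-box auditors test distributional equality (Gao, Liang and Guestrin 2025), knowledge boundaries (Fang et al. 2026), or stored fingerprints (Miao et al. 2026). Mei et al. (2026), like IRIS, treat partial substitution as independent routing to another model. The IRIS appendix considers correlated routing and gateways that recognize probes, but keeps the diluent fixed. Our results do not contradict its theorems. They show how far its budgets can be extended beyond that assumption.

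**Sample amplification.** Axelrod et al. (2020, 2024) show that $n$ samples from an unknown law on $k$ symbols can be turned into $n+\Theta(n/\sqrt k)$ samples that pass as independent, and no more. Their methods are resampling and the transformation of sufficient statistics; see also Feldman et al. (2026). Those results concern one batch of fixed size. A gateway must answer online and economize at every time. Evidence then accumulates over the $\log m$ time scales, and savings well below $1/\sqrt k$ are eventually detected. We know of no earlier solution of this online problem. Prop. 1 is a short adaptation of the resampling idea; Thm. 1 is the main new result.

**Processes with memory.** Repeating a uniformly chosen past output gives the elephant random walk (Schütz and Trimper 2004). Laulin (2022) studies weighted recall, of which our tracking law is a variant. Bercu and Laulin (2021) prove local asymptotic normality for the memory parameter at rate $\sqrt{\log m}$. For a fair coin and small $\epsilon$, their theorem shows that *this particular* gateway is caught at $\log m\sim(z_{1-\alpha}+z_{1-\delta})^2/\epsilon^2$. We optimize over all gateways, and the exponent becomes four times larger.

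**Borrowed ideas.** Steering a stream without changing its visible law recalls the insider of Kyle (1985), and randomness recycling is a known sampling technique (Draper and Saad 2025). Lemma 1 is a discrete form of Itô's formula for an Ornstein–Uhlenbeck likelihood. Lemma 5 is a squared-error analogue of the coding bounds of Rissanen (1984) and Barron (1985).

## 3 Problem Formulation

Fix a probe with $k\ge2$ possible responses and a reference law $P$ of full support. Throughout,
$$d=k-1,\qquad r=\sqrt{1-\epsilon},\qquad c=1-r .$$
We write $\Phi$ for the standard normal distribution function and $z_u=\Phi^{-1}(u)$. Logarithms are natural.

**Observation model.** Successive calls to the advertised model return $X_1,X_2,\ldots$, i.i.d. from $P$. A *gateway* has a private random seed, makes $N_t$ calls in total before answering request $t$, and returns $Y_t$ in the response set. Formally, let $\mathcal F_n$ be generated by the seed and $X_1,\dots,X_n$. Then $N_1\le N_2\le\cdots$ are stopping times and $Y_t$ is $\mathcal F_{N_t}$-measurable. The gateway's rule does not depend on $P$. It is *$\epsilon$-diluting* if, for all $t$ and $P$,
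$$\mathbb P\big(N_t>(1-\epsilon)t+2t^{2/3}\big)\le 2/t^2. \tag{1}$$

A *router* is a gateway with independent coins $B_t\sim\mathrm{Bernoulli}(1-\epsilon)$, except that $B_1=1$. If $B_t=1$, it makes one call and returns the response unchanged. If $B_t=0$, it returns a *filler* without calling. Hoeffding's inequality bounds the probability in (1) by $e^{-2t^{1/3}}\le2/t^2$, so every router is $\epsilon$-diluting. Apart from the first request, the IRIS model is the router whose fillers are i.i.d. from $R$.

**Audit goals.** An audit is a possibly randomized test of $Y_1,\dots,Y_m$ that may depend on $P$. It has level $\alpha$ if, for each $P$, it flags $P^{\otimes m}$ with probability at most $\alpha$. A gateway could hard-code any single law, so we average power over a fixed prior $\pi$ that has a density on the simplex:
$$\mathrm{Pow}_m(\epsilon,\alpha)=\sup_{\text{level-}\alpha\text{ audits}}\ \inf_{\epsilon\text{-diluting gateways}}\ \int\mathbb P_P(\text{flag})\,d\pi(P).$$
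The budget $m^\star$ is the least $m$ with $\mathrm{Pow}_m\ge1-\delta$.

## 4 The Recycling Router and the Tracking Audit

Identify responses with the basis vectors of $\mathbb R^k$. Put $\langle u,v\rangle=\sum_a u(a)v(a)/P(a)$ and $|v|^2=\langle v,v\rangle$. Let $L=\log m$ and $t_0=\lceil L^{20}\rceil$, with $m$ large enough that $rt_0\ge1$ and $t_0^2<m$.

Both constructions use a *tracker*. Starting from a probability vector $A_{t_0}$, set for $t>t_0$
$$A_t=A_{t-1}+\frac{Y_t-A_{t-1}}{rt},\qquad D_t=A_t-P,\qquad q_t=rP+cA_{t-1}. \tag{2}$$
For every response sequence,
$$tD_t=(t-1)D_{t-1}+(Y_t-q_t)/r. \tag{3}$$
If each $Y_t$ is drawn from $q_t$, then $rtD_t$ is a martingale. The tracker then estimates $P$ as accurately as $r^2t$ independent samples, which is what the gateway has bought. The difficulty is that $q_t$ gives $P$ the weight $r$, while a router forwards only a fraction $r^2$ of requests.

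### 4.1 Gateway Construction

**Replay.** The *replay router* uses a uniformly chosen earlier forwarded response as each filler.

**One block of recycling.** A block has a known *anchor* law $M$ and consists of $b$ rounds of $\ell$ requests. The coins of a round are tossed at its start. Let $g_i$ be the number of fillers in round $i$, and define
$$F_i=\sum_{t\in\text{round }i}(1-B_t)(Y_t-M),\qquad V_i=\sum_{t\in\text{round }i}(B_t-r^2)(Y_t-M).$$
In round 1 the fillers are i.i.d. from $M$. After round $i$, with responses $y$, the router forms two finitely supported laws:

- $\mu_y$, the law of $\sum_t(B'_t-r^2)(y_t-M)$ for fresh coins $B'_t$;
- $\nu_g$, the law of $r\sum_{s\le g}(Y'_s-M)$ for $Y'_s$ i.i.d. from $M$, where $g=g_{i+1}$.

It takes a coupling of these laws with least mean squared Euclidean distance. It draws $rF_{i+1}$ from that coupling, conditionally on the first coordinate being $V_i$. This determines a multiset of $g_{i+1}$ fillers, which it serves in uniformly random order.

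**The recycling router.** Run replay for $t_0$ requests, and let $A_{t_0}$ be the empirical law of the returned responses. Put $\tau_0=t_0$. On $(\tau_j,\tau_{j+1}]$ run one block with
$$M=A_{\tau_j},\qquad \ell=\lfloor\tau_j^{3/5}\rfloor,\qquad b=\lfloor\tau_j^{3/10}\rfloor,\qquad \tau_{j+1}=\tau_j+b\ell .$$
This router depends only on $k$, $\epsilon$ and $m$.

### 4.2 Audit Construction and Execution

For a tracker, define
$$\Lambda=\sum_{t=t_0+1}^m\log\frac{q_t(Y_t)}{P(Y_t)},\qquad T=\sum_{t=t_0}^{m-1}|D_t|^2,\qquad G=\big\{|D_t|\le t^{-9/20}\text{ for }t_0\le t\le m\big\}.$$

The *tracking audit* starts its tracker at $A_{t_0}=P$. Its statistic $\Lambda^*$ equals $\Lambda$ on $G$ and $+\infty$ elsewhere. Before querying, it freezes the least $\theta_P\in(-\infty,\infty]$ with $P^{\otimes m}(\Lambda^*>\theta_P)\le\alpha$. It then flags if $\Lambda^*>\theta_P$. Its level is at most $\alpha$ by construction.

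## 5 Audit Sample Complexity

We begin with a finite-sample bound. All proofs are in the appendix.

**Proposition 1 (Replay budget).** *Let $P$ be a law on any response space, let $\epsilon\in(0,1)$, and let $\psi$ map responses to at most $k$ symbols. The map may depend on $P$ but not on the suspect's responses. Under replay, the KL divergence of $(\psi(Y_1),\dots,\psi(Y_m))$ from its honest law is at most $\epsilon^2d(1+\log m)/(1-\epsilon)$. Hence a level-$\alpha$ test of these symbols with power $1-\delta>\alpha$ needs*
$$\log m\ \ge\ \frac{(1-\epsilon)\,\mathrm{kl}(1-\delta,\alpha)}{d\,\epsilon^2}-1,$$
*where $\mathrm{kl}$ is the binary KL divergence. For finitely many probes, queried adaptively and replayed separately, the same bounds hold with $d$ summed over the probes.*

The dilution branch of IRIS compares one score with $J$ thresholds, so it reads at most $J+1$ symbols per response. Take $\alpha=\delta=0.05$. One threshold requires more than $3\times10^8$ queries at $\epsilon=0.3$, a rate at which IRIS uses $80$ queries against fixed diluents. Reading the entire output of a ten-symbol probe requires more than $10^{11}$ queries at $\epsilon=0.1$.

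**Theorem 1 (Minimax power).** *Fix $k$, $\pi$ and $\epsilon_0<1$. As $m\to\infty$, uniformly over $0<\epsilon\le\epsilon_0$ and $0<\alpha\le\frac12$,*
$$\mathrm{Pow}_m(\epsilon,\alpha)=\Psi+o(1),\qquad \Psi:=\Phi\big((1-r)\sqrt{d\log m}-r\,z_{1-\alpha}\big).$$
*More precisely:*

*(a) For each fixed $P$ of full support, every level-$\alpha$ test has power at most $\Psi+o(1)$ against the recycling router.*

*(b) If $\epsilon\sqrt{\log m}$ stays bounded away from zero, the tracking audit has $\pi$-average power at least $\Psi-o(1)$, uniformly over all $\epsilon$-diluting gateways.*

When $\epsilon\sqrt{\log m}\to0$, we have $\Psi=\alpha+o(1)$, which is attained by ignoring the data.

**Corollary 1 (Sharp budget).** *Fix also $\delta\in(0,\frac12)$. As $\min(\epsilon,\alpha)\to0$ within the range of Thm. 1,*
$$\log m^\star=\frac1d\left(\frac{r\,z_{1-\alpha}+z_{1-\delta}+o(1)}{1-r}\right)^{2}.$$
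*In particular,*
$$\log m^\star\sim\frac{4(z_{1-\alpha}+z_{1-\delta})^2}{d\,\epsilon^2}\quad(\epsilon\to0,\ \alpha\text{ fixed}),\qquad \log m^\star\sim\frac{2r^2\log(1/\alpha)}{d(1-r)^2}\quad(\alpha\to0,\ \epsilon\text{ fixed}).$$

The first expression is the local IRIS budget $(z_{1-\alpha}+z_{1-\delta})^2/(\epsilon^2\chi^2(R\|P))$, with $\chi^2$ replaced by $d/4$ and moved into the exponent. The second says that, at fixed power, the false-positive rate falls only polynomially in $m$.

**Probe-design consequences.** By Prop. 1, a budget polynomial in $1/\epsilon$ requires the audit to distinguish $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ symbols in total across its probes. The bound does not exclude cheap audits that read raw high-entropy strings or use fresh prompts. It does apply when such strings are reduced to a few tell indicators on a few reused prompts.

## 6 Conclusion

For a fixed finite response set, a gateway with memory turns the $\epsilon^{-2}$ dilution budget into $\exp(\Theta(\epsilon^{-2}))$, and an explicit router and audit meet at the leading constant. The sharp result is asymptotic with $k$ fixed, and its upper bound assumes that the auditor knows $P$. Growing alphabets and finite reference samples remain open.

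## References

- Axelrod, B.; Garg, S.; Sharan, V.; Valiant, G. 2020. Sample amplification: Increasing dataset size even when learning is impossible. arXiv:1904.12053.
- Axelrod, B.; Garg, S.; Han, Y.; Sharan, V.; Valiant, G. 2024. On the statistical complexity of sample amplification. arXiv:2201.04315.
- Barron, A. 1985. *Logically Smooth Density Estimation*. PhD thesis, Stanford.
- Bercu, B.; Laulin, L. 2021. How to estimate the memory of the elephant random walk. arXiv:2112.10405.
- Draper, T.; Saad, F. 2025. Efficient online random sampling via randomness recycling. arXiv:2505.18879.
- Fang, Y.; Feng, Y.; Li, B.; Zhou, M. 2026. KBF: Knowledge boundary as fingerprint for language model and black-box API auditing. arXiv:2605.29524.
- Feldman, V.; Kale, S.; Majid, M.; Talwar, K. 2026. Data-dependent probability estimation via sample amplification. arXiv:2611.28399.
- Gao, I.; Liang, P.; Guestrin, C. 2025. Model equality testing: Which model is this API serving? *ICLR*.
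- Hall, P.; Heyde, C. 1980. *Martingale Limit Theory and Its Application*.
- Kyle, A. 1985. Continuous auctions and insider trading. *Econometrica* 53.
- Laulin, L. 2022. Introducing smooth amnesia to the memory of the elephant random walk. *Electron. Commun. Probab.* 27.
- Mei, H.; et al. 2026. API-TAIL: Detecting model substitution in LLM APIs through temperature-aligned likelihood tails. arXiv:2610.36801.
- Miao, F.; Niu, S.; Huang, J.; Li, T. 2026. Is your LLM relay serving what it claims? arXiv:2610.37086.
- Rissanen, J. 1984. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory* 30.
- Schütz, G.; Trimper, S. 2004. Elephants can always remember. *Phys. Rev. E* 70.
- Zhai, A. 2018. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. arXiv:1602.05565.
- Zhang, Y.; Zhang, Z.-H.; Qin, H. 2026. Which model is actually serving you? IRIS: Budgeted black-box auditing of model substitution and routing dilution in LLM gateways. arXiv:2607.20860.

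## Appendix: Proofs

**Standing conventions.** Constants $C$ and $O(\cdot)$ depend only on $k$, $P$ and $\epsilon_0$. Limits are taken as $m\to\infty$ along arbitrary sequences of admissible $(\epsilon,\alpha)$. Put
$$x=c\sqrt{dL}/r,\qquad\text{so that}\qquad\Psi=\Phi\big(r(x-z_{1-\alpha})\big).$$

Besides standard inequalities, we use three results.

- *Zhai (2018, Thm. 1.1).* A sum of $n\ge1$ i.i.d. centered vectors in $\mathbb R^j$ of norm at most $\beta$ is within quadratic Wasserstein distance $W_2\le5\sqrt j\,\beta(1+\log n)$ of the Gaussian with the same mean and covariance.
- *Martingale CLT (Hall and Heyde 1980, Cor. 3.1, with constant limiting variance).* Suppose martingales $K$ have uniformly bounded increments and predictable variation $v(1+o_{\mathbb P}(1))$, for deterministic $v\to\infty$. Then $K/\sqrt v\Rightarrow\mathcal N(0,1)$.
- *Hardy's inequality.* $\sum_{n\ge1}\big(n^{-1}\sum_{j=1}^n|\beta_j|\big)^2\le4\sum_j\beta_j^2$.

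### A.1 Proof of Prop. 1 (replay budget)

Replay commutes with $\psi$, so assume that $\psi$ is the identity and discard symbols of mass zero. Let $\hat P_t$ be the empirical law of the responses forwarded up to time $t$. Since $N_t=1+\mathrm{Bin}(t-1,r^2)$ is independent of the $X_i$,
$$\mathbb E|\hat P_t-P|^2\le d\,\mathbb E[1/N_t]\le\frac d{r^2t}. \tag{4}$$
Given all earlier coins and responses, $Y_{t+1}$ has law $P+\epsilon(\hat P_t-P)$. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ bound the total divergence by $\epsilon^2\sum_{t<m}d/(r^2t)$. Data processing gives the bound on $m$.

With several probes, the transcript is a randomized function of the first $m$ responses in each probe's stream. These streams are independent, so their divergences add. ∎

### A.2 Tracker lemmas

**Lemma 1 (Pathwise identity).** *For every starting point and every response sequence in $G$,*
$$\Lambda=\frac c2\Big[T-\frac{dL}r+rW+O(\log L)\Big],\qquad W:=m|D_m|^2-t_0|D_{t_0}|^2 .$$

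*Proof.* Sums run over $t_0<t\le m$. On $G$, both $\sum|D_{t-1}|^3$ and $\sum|D_{t-1}|/t$ are $O(1)$. By (2), $D_t-D_{t-1}=O(1/t)$ and
$$Y_t-P=rt(D_t-D_{t-1})+D_{t-1}. \tag{5}$$
Let $u_t=\langle D_{t-1},Y_t-P\rangle=D_{t-1}(Y_t)/P(Y_t)$. Taylor expansion gives
$$\Lambda=\sum\log(1+cu_t)=c\sum u_t-\frac{c^2}2\sum u_t^2+O(c^3). \tag{6}$$

**Step 1 (quadratic term).** We have
$$u_t^2-|D_{t-1}|^2=\sum_a D_{t-1}(a)^2\,\frac{Y_t(a)-P(a)}{P(a)^2}.$$
In each coordinate, (5) yields
$$D_{t-1}^2(Y_t-P)=\frac{rt}3(D_t^3-D_{t-1}^3)+O\big(|D_{t-1}|^3+|D_{t-1}|/t+t^{-2}\big).$$
Summation by parts gives $\sum t(D_t^3-D_{t-1}^3)=mD_m^3-t_0D_{t_0}^3-\sum D_{t-1}^3=O(1)$. Hence $\sum u_t^2=T+O(1)$.

**Step 2 (linear term).** Dividing (5) by $t$ and summing gives $\sum(Y_t-P)/t=O(1)$. The quantity $|Y_t-P|^2=\sum_aY_t(a)(1/P(a)-1)$ is a linear function of $Y_t$, and that function equals $d$ at $P$. Therefore
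$$\sum|Y_t-P|^2/t=dL+O(\log L).$$
Squaring $tD_t=(t-1/r)D_{t-1}+(Y_t-P)/r$ and dividing by $t$ gives
$$t|D_t|^2-(t-1)|D_{t-1}|^2=\Big(1-\frac2r\Big)|D_{t-1}|^2+\frac2ru_t+\frac{|Y_t-P|^2}{r^2t}+O\Big(\frac{|D_{t-1}|}t\Big).$$
Summing and rearranging,
$$2\sum u_t=rW+(2-r)T-dL/r+O(\log L).$$
Substitute both steps into (6) and use $2-r-c=1$. ∎

**Lemma 2 (Cumulative error).** *Let $s_0\to\infty$, $\log s_0=O(\log L)$ and $\log s_1=L+O(1)$. Let $(Z_s)_{s_0\le s\le s_1}$ be a martingale with coordinate sum zero, $|Z_{s_0}|\le Cs_0$ and $\mathbb E|Z_{s_0}|^2\le Cs_0$. Suppose its increments are $\xi_s=Y_s-q_s$, where $Y_s$ has conditional law $q_s$ and $|q_s-P|\le C|Z_{s-1}|/s$. Let $\omega_s\ge0$ be deterministic weights whose tail sums $\Omega_s=\sum_{u=s}^{s_1}\omega_u$ satisfy $\Omega_s\le C/s$ and $\sum_s|\Omega_s-1/s|\le C$.*

*Then, with probability tending to one, $|Z_s|\le rs^{11/20}$ for all $s$. Moreover,*
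$$\frac{\sum_s\omega_s|Z_s|^2-dL}{2\sqrt{dL}}\Rightarrow\mathcal N(0,1).$$

*Proof.* The increments are bounded, so $|Z_s|\le Cs$ and $\mathbb E|Z_s|^2\le Cs$. Doob's inequality on the intervals $[2^js_0,2^{j+1}s_0]$ shows that the first claim fails with probability $O(s_0^{-1/10})$.

Summation by parts gives
$$\sum_s\omega_s|Z_s|^2=\Omega_{s_0}|Z_{s_0}|^2+\sum_{s>s_0}\Omega_s|\xi_s|^2+2\sum_{s>s_0}\Omega_s\langle Z_{s-1},\xi_s\rangle .$$
The first term is $O_{\mathbb P}(1)$.

The conditional mean of $|\xi_s|^2$ is $d+O(|q_s-P|)$, and $\mathbb E|q_s-P|\le Cs^{-1/2}$. The martingale part of the second term has variance $O(\sum s^{-2})$. So the second term is $dL+O_{\mathbb P}(\log L)$.

In the third term, replacing $\Omega_s$ by $1/s$ makes a centered error of variance at most $C\sum s(\Omega_s-1/s)^2=O(1)$. Thus
$$\sum_s\omega_s|Z_s|^2=dL+2K+O_{\mathbb P}(\log L),\qquad K=\sum_{s>s_0}\langle Z_{s-1},\xi_s\rangle/s, \tag{7}$$
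and $\mathbb EK^2=O(L)$.

Apply (7) to the admissible weights $\omega_s=\mathbf 1\{s<s_1\}/(s(s+1))$. This shows that $\sum_{s>s_0}|Z_{s-1}|^2/s^2=dL(1+o_{\mathbb P}(1))$. The predictable variation of $K$ is
$$\sum_{s>s_0}s^{-2}|Z_{s-1}|^2\big(1+O(|q_s-P|)\big),$$
which is also $dL(1+o_{\mathbb P}(1))$ by the first claim. The increments of $K$ are bounded, so the martingale CLT applies. ∎

Call a law on response sequences a *tracking law* if three conditions hold: $A_{t_0}$ is determined by the first $t_0$ responses, $\mathbb E|D_{t_0}|^2\le C/t_0$, and $Y_t$ has conditional law $q_t$ for $t>t_0$.

**Lemma 3 (Tracking laws).** *Under a tracking law, $\mathbb P(G)\to1$ and $r(\Lambda-x^2/2)/x\Rightarrow\mathcal N(0,1)$.*

*Proof.* By (3), Lemma 2 applies to $Z_t=rtD_t$ with $\omega_t=t^{-2}\mathbf 1\{t<m\}$. It gives $\mathbb P(G)\to1$ and $r^2T=dL+2\sqrt{dL}\,\zeta$, where $\zeta\Rightarrow\mathcal N(0,1)$. Also $\mathbb E|W|\le C$. Lemma 1 now gives
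$$\Lambda=x^2/2+(x/r)\zeta+O_{\mathbb P}(c\log L),$$
and $c\log L=o(x)$. ∎

### A.3 Proof of Thm. 1(a) (lower bound)

**Lemma 4 (One block).** *Let $n=b\ell$, $\ell\ge2$ and $h=|M-P|$. Suppose $nh^2\le1$ and $h$ is below a sufficiently small constant depending on $P$. Then the responses of a recycling block are within total variation*
$$C\big(h\sqrt\ell+hb\log\ell+h^2b\sqrt\ell+nh^3\big)$$
*of $(rP+cM)^{\otimes n}$.*

*Proof.* Let $\mathbb M$ be the law of the block, including its coins, when forwarded responses are drawn from $M$ instead of $P$. Write $\|\cdot\|_2$ for the $L^2(\mathbb M)$ norm.

**Step 1 (exactness at the anchor).** We claim that under $\mathbb M$, conditionally on the *responses* of earlier rounds, the pairs $(B_t,Y_t)$ in a round are i.i.d. from $\mathrm{Bernoulli}(r^2)\otimes M$.

This is clear for round 1. Suppose it holds for round $i$. Condition on all responses through round $i$ and on the new coins of round $i+1$. The coins of round $i$ are still i.i.d., so $V_i\sim\mu_y$. Hence $rF_{i+1}\sim\nu_{g_{i+1}}$, and the randomly ordered fillers are i.i.d. from $M$. The forwarded responses are fresh draws from $M$, which proves the claim for round $i+1$.

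In particular, all $n$ responses are i.i.d. from $M$ under $\mathbb M$.

**Step 2 (coupling error).** Let $n_a$ count symbol $a$ in $y$, let $e_a$ be its basis vector, and let $\zeta_a$ be independent standard normals. Apply Zhai's theorem to $\nu_g$ and to each of the $k$ independent binomials that make up $\mu_y$. It shows that $\mu_y$ and $\nu_g$ are within $W_2$ distance $C\log\ell$ of the laws of
$$r\sum_a\sqrt{\epsilon n_a}\,\zeta_a(e_a-M)\qquad\text{and}\qquad r\sum_a\sqrt{gM(a)}\,\zeta_a(e_a-M),$$
respectively.

A binomial variable $U$ satisfies $\mathbb E(\sqrt U-\sqrt{\mathbb EU})^2\le\mathrm{Var}(U)/\mathbb EU\le1$. Thus both $\sqrt{\epsilon n_a}$ and $\sqrt{gM(a)}$ are within $1$ of $\sqrt{\epsilon\ell M(a)}$ in $L^2(\mathbb M)$. By Step 1, $(V_i,rF_{i+1})$ conditionally follows the optimal coupling. Therefore
$$\|V_i-rF_{i+1}\|_2\le C\log\ell .$$

**Step 3 (cancellation).** The identity $(1+r)(B-r)=(B-r^2)-r(1-B)$ gives
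$$(1+r)\sum_t(B_t-r)(Y_t-M)=V_b-rF_1+\sum_{i<b}(V_i-rF_{i+1}).$$
By Steps 1 and 2, this has $L^2$ norm at most $C(\sqrt\ell+b\log\ell)$.

**Step 4 (likelihood ratios).** Put $f(a)=P(a)/M(a)-1$. Then $\sum_aM(a)f(a)=0$ and $\max_a|f(a)|\le Ch\le\frac12$.

The true law of the block has density $\mathcal L=\prod_t(1+B_tf(Y_t))$ with respect to $\mathbb M$. By Step 1, the density $\mathcal L'=\prod_t(1+rf(Y_t))$ makes the responses i.i.d. from $rP+cM$. Both densities have second moment at most $(1+\sum_aM(a)f(a)^2)^n\le C$. Further,
$$\log\mathcal L-\log\mathcal L'=\sum_t(B_t-r)f(Y_t)-\frac12\sum_t(B_t-r^2)f(Y_t)^2+O(nh^3).$$
The first sum has $L^2$ norm at most $Ch(\sqrt\ell+b\log\ell)$ by Step 3. In the second, each round contributes $\ell$ i.i.d. centered terms of size $O(h^2)$, so the norm is at most $Ch^2b\sqrt\ell$. Finish with $|\mathcal L-\mathcal L'|\le(\mathcal L+\mathcal L')\,|\log\mathcal L-\log\mathcal L'|$ and Cauchy–Schwarz. ∎

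We now prove part (a).

**Step 1 (the target law).** Let $\mathbb I$ run replay for $t_0$ requests, take $A_{t_0}$ to be the empirical law of those responses, and then draw each $Y_t$ from $q_t$.

The sum $\sum_{t\le t_0}(Y_t-P)$ is a martingale with bounded increments plus $\epsilon\sum_{t<t_0}(\hat P_t-P)$. By (4) and Minkowski's inequality, its $L^2$ norm is $O(\sqrt{t_0})$. So $\mathbb I$ is a tracking law.

**Step 2 (the router realizes it).** Let $\mathbb B$ be defined like $\mathbb I$, but using $q_{\tau_j+1}$ throughout $(\tau_j,\tau_{j+1}]$. Under $\mathbb I$, the martingale (3) gives, for $t$ in this block,
$$\mathbb E|D_{t-1}-D_{\tau_j}|^2\le C(\tau_{j+1}-\tau_j)/\tau_j^2\le Ct^{-11/10}.$$
Since $q_{\tau_j+1}\ge rP$, the chain rule and $\mathrm{KL}\le\chi^2$ yield $\mathrm{KL}(\mathbb I\|\mathbb B)=O(t_0^{-1/10})$. By Pinsker's inequality and Lemma 3, $\mathbb B(G)\to1$.

Couple the recycling router with $\mathbb B$ one block at a time. Given the earlier responses, the law of the router's next block depends only on its anchor. If $|D_{\tau_j}|\le\tau_j^{-9/20}$, Lemma 4 applies and bounds the failure probability by $C\tau_j^{-3/20}\log\tau_j$. Only $O(t^{1/10})$ blocks start in $[t,2t]$. The total failure probability is therefore at most
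$$\mathbb B(G^c)+O(t_0^{-1/20}\log t_0)=o(1).$$
Hence the router's first $m$ responses are within $o(1)$ of $\mathbb I$ in total variation.

**Step 3 (the full likelihood ratio).** Write $\tilde\Lambda=\log(d\mathbb I/dP^{\otimes m})=\Lambda_0+\Lambda$, where $\Lambda_0$ comes from the first $t_0$ responses. Prop. 1 and $\epsilon\le2c$ give $\kappa:=\mathbb E_{\mathbb I}\Lambda_0=O(c^2\log L)$.

The negative part of $\Lambda_0$ has mean at most the total variation between the two initial laws. Pinsker's inequality then gives $\mathbb E_{\mathbb I}|\Lambda_0|\le\kappa+\sqrt{2\kappa}=o(x)$. By Lemma 3,
$$r(\tilde\Lambda-x^2/2)/x\Rightarrow\mathcal N(0,1)\quad\text{under }\mathbb I. \tag{8}$$

**Step 4 (power).** For a level-$\alpha$ test $\varphi$ and any real $\lambda$,
$$\mathbb E_{\mathbb I}\varphi\le e^\lambda\alpha+\mathbb E_{\mathbb I}\big(1-e^{\lambda-\tilde\Lambda}\big)_+ . \tag{9}$$
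It suffices to consider subsequences along which $x$, $\alpha$ and $r(x-z_{1-\alpha})$ converge in the extended reals.

Suppose $x\to x_\infty<\infty$. Then $r\to1$ and $\tilde\Lambda\Rightarrow\mathcal N(x_\infty^2/2,x_\infty^2)$. If $\alpha\to\alpha_\infty>0$, take $\lambda=x_\infty z_{1-\alpha_\infty}-x_\infty^2/2$. The right side of (9) tends to $\Phi(x_\infty-z_{1-\alpha_\infty})=\lim\Psi$. If $\alpha\to0$, taking arbitrarily large fixed $\lambda$ shows that the power tends to zero.

Suppose $x\to\infty$. Take $\lambda=\log(1/\alpha)-\sqrt x$. By (8) and (9), the power is at most $\Phi\big(r(x^2/2-\log(1/\alpha))/x\big)+o(1)$. It remains to check that
$$\Phi\Big(\frac rx\big(x^2/2-\log(1/\alpha)\big)\Big)=\Psi+o(1)\qquad(x\to\infty). \tag{10}$$
Put $u=\sqrt{2\log(1/\alpha)}$, so the argument on the left is $r(x-u)(x+u)/(2x)$. The difference $u-z_{1-\alpha}$ is bounded, and it tends to zero as $\alpha\to0$. If $x-u$ stays bounded, then $\alpha\to0$ and $(x+u)/(2x)\to1$, which gives (10). If $x-u\to\pm\infty$, both arguments tend to $\pm\infty$. This proves (a). ∎

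### A.4 Proof of Thm. 1(b) (upper bound)

Put $t_1=t_0^2$ and $\bar n(t)=\lfloor r^2t+2t^{2/3}\rfloor$. Let
$$\bar P_n(a)=\frac{1+\#\{i\le n:X_i=a\}}{n+k}.$$
The next lemma says that a gateway can hardly improve on the cumulative error of this estimator.

**Lemma 5 (Competitive bound).** *Draw $P$ uniformly from the simplex. Fix a symbol $a$, and let $\hat a_t\in[0,1]$ be $\mathcal F_{\bar n(t)}$-measurable for $t_1\le t<m$. For every $\Delta>0$,*
$$\mathbb P\Big(\sum_t(\hat a_t-P(a))^2\le\sum_t(\bar P_{\bar n(t)}(a)-P(a))^2-\Delta\Big)\le e^{-r^2\Delta/4}.$$

*Proof.* Under the joint law, $\bar P_n(a)=\mathbb E[P(a)\mid\mathcal F_n]$ is a martingale converging to $P(a)$. Given $\mathcal F_{n-1}$, its increment $\eta_n$ lies in an interval of length at most $1/n$.

Put $v_t=\hat a_t-\bar P_{\bar n(t)}(a)$ and $H_n=\sum_{t:\bar n(t)<n}v_t$, which is $\mathcal F_{n-1}$-measurable. The first sum in the lemma minus the second equals $\sum v_t^2-2S$, where
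$$S=\sum_tv_t\big(P(a)-\bar P_{\bar n(t)}(a)\big)=\sum_nH_n\eta_n .$$
Hoeffding's lemma and Fatou's lemma give, for $\lambda>0$,
$$\mathbb E\exp\Big(\lambda S-\frac{\lambda^2}8\sum_n\frac{H_n^2}{n^2}\Big)\le1.$$
At most $2/r^2$ values of $t$ share one value of $\bar n(t)$. Cauchy–Schwarz and Hardy's inequality therefore give $\sum H_n^2/n^2\le(8/r^2)\sum v_t^2$. Taking $\lambda=r^2/2$,
$$\mathbb E\exp\Big(\frac{r^2}4\Big(2S-\sum v_t^2\Big)\Big)\le1 .$$
Markov's inequality completes the proof. ∎

We now prove part (b). Define
$$T^\circ=\sum_{t=t_1}^{m-1}|\bar P_{\bar n(t)}-P|^2 .$$
This depends on $P$ and the $X_i$, but not on the gateway.

**Step 1 (the benchmark).** Fix $P$ and put
$$Z_s=(s+k)(\bar P_s-P),\qquad \omega_s=\frac{r^2\,\#\{t\in[t_1,m):\bar n(t)=s\}}{(s+k)^2}$$
for $\bar n(t_1)\le s\le\bar n(m-1)$. Then $Z_s$ has increments $X_s-P$, and $r^2T^\circ=\sum\omega_s|Z_s|^2$. Since $\bar n(t)=r^2t+O(t^{2/3})$, the tail sums are $\Omega_s=1/s-1/(r^2m)+O(s^{-4/3})$. Lemma 2 gives
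$$\frac{r^2T^\circ-dL}{2\sqrt{dL}}\Rightarrow\mathcal N(0,1). \tag{11}$$

**Step 2 (every gateway).** The audit's tracker can be written as $A_t=w_tP+(1-w_t)\tilde A_t$. Here
$$w_t=\prod_{s=t_0+1}^t\Big(1-\frac1{rs}\Big)\le\frac{t_0}t,$$
and $\tilde A_t$ is a weighted average of the responses, with weights that do not depend on $P$. Hence
$$T\ge(1-2/t_0)\sum_{t=t_1}^{m-1}|\tilde A_t-P|^2.$$

Replace $\tilde A_t$ by the uniform vector whenever $N_t>\bar n(t)$. The result is $\mathcal F_{\bar n(t)}$-measurable. By (1), the probability that any replacement occurs for $t\ge t_1$ is $O(1/t_1)$. Apply Lemma 5 to each coordinate with $\Delta=L^{1/4}$, and sum with weights $1/P(a)$. Outside an exceptional event,
$$T\ge(1-2/t_0)\big(T^\circ-CL^{1/4}\big). \tag{12}$$

Under the uniform prior, the exceptional event has probability $o(1)$, uniformly over gateways. The same holds under $\pi$, because its density is integrable.

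**Step 3 (the threshold).** Pass to a subsequence as in A.3; now $\lim x>0$. If $\Psi\to0$ there is nothing to prove. Otherwise fix a real $y<\lim r(x-z_{1-\alpha})$. We claim that, for each $P$ and all large $m$,
$$\theta_P\le x^2/2-xy/r. \tag{13}$$

We have $D_t=\sum_{t_0<s\le t}w_{s,t}(Y_s-P)$ with deterministic weights $0\le w_{s,t}\le1/(rt)$. Hoeffding's inequality and $t_0^{1/10}\ge L^2$ therefore give
$$P^{\otimes m}(G^c)\le2km\,e^{-L^2/C}. \tag{14}$$

Suppose $x\to x_\infty\in(0,\infty)$. Then $r\to1$ and $\alpha\to\alpha_\infty>0$. The law $e^\Lambda P^{\otimes m}$ is a tracking law, so under it $\Lambda\Rightarrow\mathcal N(x_\infty^2/2,x_\infty^2)$ by Lemma 3. Reweighting compactly supported continuous functions by $e^{-\Lambda}$ shows that $\Lambda\Rightarrow\mathcal N(-x_\infty^2/2,x_\infty^2)$ under $P^{\otimes m}$. With (14), this gives $\theta_P\to x_\infty z_{1-\alpha_\infty}-x_\infty^2/2$, and (13) follows.

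Suppose $x\to\infty$. Then $z_{1-\alpha}\le x+O(1)$, so $\log(1/\alpha)=O(L)$ and the bound in (14) is eventually below $\alpha/2$. Since $e^\Lambda$ has mean one under $P^{\otimes m}$, Markov's inequality gives $\theta_P\le\log(2/\alpha)$. Now (10) implies (13).

**Step 4 (miss probability).** Suppose (13) holds and the audit does not flag. Then $G$ holds and $\Lambda\le\theta_P$. Since $D_{t_0}=0$, we have $W\ge0$, and Lemma 1 gives
$$T\le\frac{dL}r+\frac{2\theta_P}c+O(\log L)\le\frac{dL-2y\sqrt{dL}}{r^2}+O(\log L).$$
Outside the exceptional event of Step 2, (12) then forces
$$r^2T^\circ\le dL-2y\sqrt{dL}+O(L^{1/4}).$$

This last event does not involve the gateway. By (11), its probability tends to $\Phi(-y)$ for each $P$. Dominated convergence bounds the $\pi$-average miss probability by $\Phi(-y)+o(1)$, uniformly over gateways. Letting $y$ increase to $\lim r(x-z_{1-\alpha})$ proves (b).

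Finally, integrating (a) over $\pi$ gives $\mathrm{Pow}_m\le\Psi+o(1)$. Part (b) gives the reverse inequality, with the data-free test covering subsequences on which $x\to0$. ∎

### A.5 Proof of Cor. 1 (sharp budget)

Fix $0<\eta<z_{1-\delta}$ and put
$$m_\pm=\left\lceil\exp\left\{\frac1d\Big(\frac{rz_{1-\alpha}+z_{1-\delta}\pm\eta}{1-r}\Big)^2\right\}\right\rceil .$$
Both tend to infinity as $\min(\epsilon,\alpha)\to0$. By Thm. 1, $\mathrm{Pow}_{m_\pm}\to\Phi(z_{1-\delta}\pm\eta)$. An audit may ignore extra responses, so $\mathrm{Pow}_m$ is nondecreasing in $m$. Hence $m_-<m^\star\le m_+$ eventually, and $\eta$ is arbitrary.

The two special cases follow from $1-r\sim\epsilon/2$ as $\epsilon\to0$, and from $z_{1-\alpha}^2\sim2\log(1/\alpha)$ as $\alpha\to0$. ∎
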